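# An Uncertainty Principle and Optimal Rates for Predicting Instantaneous Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a low-rank model, Choi and Kim (2025) obtain the rate $m^{-1/4}$ for predicting intraday volatility from $m$ noisy prices per day, although spot volatility is measured only at the rate $m^{-1/8}$. We ask when prediction is easier than measurement, and by how much. If the forecast is revised by Brownian news that the price does not span, the smallest forecast error $F_m$ and the smallest spot error $S_m$ obey $F_m(S_m+m^{-1/4})\gtrsim m^{-1/4}$. This holds for arbitrary volatility dynamics bounded away from zero, including leverage. In Brownian models, the rate $m^{-1/4}$ is possible only if the forecast can be hedged perfectly with the asset. For linear and exponential Volterra models with Hurst index $H\le 1/2$, including the Heston, rough Heston and rough Bergomi models, we prove that $F_m\asymp m^{-1/(8H+4)}$ and $F_mS_m\asymp m^{-1/4}$. Rougher volatility is therefore harder to measure and easier to predict. Given enough days, a single regression procedure attains the optimal rate in the linear models without knowing $H$, and the rate $m^{-1/4}$ in the low-rank model.

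**Key words:** High-frequency data, lower bound, microstructure noise, rough volatility, volatility forecasting.

## 1 Introduction

Volatility is an input to most decisions about financial risk, and the limits on measuring it are well understood. With $m$ prices contaminated by microstructure noise, the optimal rate for integrated volatility is $m^{-1/4}$ (Gloter and Jacod, 2001; Reiß, 2011). A volatility function of smoothness $H$ has the nonparametric rate $m^{-H/(4H+2)}$ (see Hoffmann et al., 2012), which is $m^{-1/8}$ in the diffusive case (Figueroa-López and Wu, 2024). Estimates of $H$ are often near $0.1$ (Gatheral et al., 2018), where the rate is only $m^{-1/24}$.

The limits on prediction have received less study. Nelson and Foster (1995) gave conditions for consistent forecasts from misspecified ARCH filters. Andersen et al. (2011) and Ghysels and Sinko (2011) computed the effect of noise on given linear forecasts. Gatheral et al. (2018) and Bennedsen et al. (2026) built forecasts for rough volatility and assessed them on data. Choi and Kim (2025) arranged spot volatilities in an interday-by-intraday matrix and used its low rank to predict the rest of the trading day. In the error bound for their Structural Intraday-volatility Prediction (SIP) method, the sampling frequency contributes $m^{-1/4}$ rather than $m^{-1/8}$. This suggests that the conditional expectation of future volatility can be known more precisely than present volatility. In their model, however, this conditional expectation is a fixed low-rank component, whereas stochastic volatility models revise it throughout the day. To our knowledge, the optimal rate under such revisions has not been established.

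This paper shows that the two errors are tied together: with continuous unspanned news, their product cannot fall below order $m^{-1/4}$. The bound holds at each individual model, even for a forecaster who knows the model and has any number of past days. It implies that semimartingale volatility cannot be predicted faster than $m^{-1/8}$, whatever factor structure it has. We also show that the bound is attained in the two standard families of rough volatility models:

| Volatility | Optimal spot error | Optimal forecast error |
|---|---|---|
| Diffusive, $H=1/2$ | $m^{-1/8}$ | $m^{-1/8}$ |
| Rough, $0<H<1/2$ | $m^{-H/(4H+2)}$ | $m^{-1/(8H+4)}$ |
| Example, $H=0.1$ | $m^{-1/24}$ | $m^{-5/24}$ |

The reason is as follows. Over a window of length $h$, volatility moves by $h^H$ and is measured with error $(h\sqrt m)^{-1/2}$. News younger than $\delta=m^{-1/(4H+2)}$ is therefore invisible. Missing it costs $\delta^H$ for spot volatility. It costs only $\delta^{1/2}$ for a forecast, because forecasts are martingales. The product is $\delta^{H+1/2}=m^{-1/4}$.

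The closest precedent for the lower bound is Zakai and Ziv (1972). They bounded filtering errors in additive white noise by combining rate-distortion theory with the information identity of Duncan (1970). Afterman et al. (2022) obtained small-noise filtering errors in linear fractional models. Here the signal enters through a variance and may depend on the price shocks, so we use a coupling with a feedback drift, a device from ergodic theory (Hairer et al., 2011). Chong et al. (2024) found that roughness also helps in a different problem, the estimation of $H$.

Section 2 describes the model and the prediction procedure. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|_p$ for the $L^p(P)$ norm, and $O_{L^p}(x)$ for a random variable whose norm is at most $Cx$. Constants $C$ may change from line to line and never depend on $m$. The symbols $\gtrsim$ and $\asymp$ compare orders as $m\to\infty$. Convolution on $[0,\infty)$ is denoted by $*$. We set $w_\theta(s)=\theta e^{-\theta s}$, so that $w_\theta*y$ is an exponentially weighted moving average of $y$. By convention, $w_\infty$ is the unit mass at zero.

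### 2.1 A Model Setup

Time is measured in days, and day $i$ is $(i-1,i]$. On a space with filtration $(\mathcal F_t)$ satisfying the usual conditions, the log price follows
$$dX_t=\mu_t\,dt+\sigma_t\,dB_t+dJ_t,\qquad c_t=\sigma_t^2 .$$
Here $B$ is an $(\mathcal F_t)$-Brownian motion and $J$ is an $(\mathcal F_t)$-compound Poisson process with any jump law. The processes $\mu$ and $\sigma\ge0$ are progressively measurable, $|\mu|\le\bar\mu$, and $Ec_t^2$ is locally bounded. They may depend on $B$ and $J$ in any way. We observe
$$Y_s=X_{s/m}+e_s,\qquad s=0,1,\dots,$$
where the $e_s$ are i.i.d. $N(0,\eta^2)$ with $\eta>0$, independent of $\mathcal F_\infty$. For simplicity, $m=n^2$ for an integer $n\ge2$. The data up to time $t$, including all previous days, generate $\mathcal Y_t=\sigma(Y_s:s\le mt)$.

A forecast is made at $\tau=D-1+\omega$, where $\omega\in(0,1)$ is the elapsed fraction of day $D$. Its target is a variable $\Psi\in L^2(\mathcal F_\infty)$, the main example being $\Psi=c_T$ with $\tau<T\le D$. The ideal forecast is $M_\tau$, where $M_t=E[\Psi\mid\mathcal F_t]$. Fix $h_0\in(0,\omega)$ and define
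$$F_m(\tau)=\big\|M_\tau-E[M_\tau\mid\mathcal Y_\tau]\big\|_2,\qquad S_m(\tau)=\sup_{\tau-h_0\le t\le\tau}\big\|c_t-E[c_t\mid\mathcal Y_t]\big\|_2 .$$
These are the smallest errors with which the ideal forecast and the current volatility can be estimated. Equivalently, $F_m(\tau)^2$ is the least increase in mean squared prediction error caused by observing noisy prices instead of $\mathcal F_\tau$.

### 2.2 Multiscale Intraday-volatility Prediction

Divide each day into $n$ blocks. Block $j$ of day $i$ has index $l=(i-1)n+j$ and covers $I_l=((l-1)/n,l/n]$. For this procedure, let $n_1=n\omega$ be an integer, and put $\tau_i=i-1+\omega$ and $q=\lceil2\log_2D\rceil$ for $D\ge2$.

1. Pre-average within blocks (Jacod et al., 2009). Let $g(x)=x\wedge(1-x)$, $g_s=g((s-1)/n)$, $\phi=m^{-1}\sum_{s=1}^ng_s^2$ and $\psi=\phi^{-1}\sum_{s=1}^n(g_{s+1}-g_s)^2$. With $r_{l,s}=Y_{(l-1)n+s}-Y_{(l-1)n+s-1}$, compute
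$$\bar Y_l=\phi^{-1/2}\sum_{s=1}^ng_sr_{l,s},\qquad \check c_l=\bar Y_l^2-\frac{\psi}{2(n-1)}\sum_{s=2}^nr_{l,s}^2 .$$
Let $\hat c_l=\hat c_{i,j}$ be $\check c_l$ clipped to $[-n^{1/4},n^{1/4}]$.

2. Remove the intraday pattern. For a small constant $v_0>0$, put $\hat v_{i,j}=\max\{v_0,\,i^{-1}\sum_{i'\le i}\hat c_{i',j}\}$. Define the step functions $\hat c(t)=\hat c_{i,j}$ and $\hat y(t)=\hat c_{i,j}/\hat v_{i,j}-1$ for $t\in I_l$.

3. Form a vector $x_i$ with $O(\log^2D)$ entries:
   - the constant $1$;
   - the iterated moving averages $(w_\theta^{*k}*\hat y)(\tau_i)$, for $1\le k\le q$ and $\theta\in\{2^{-q},2^{-q+1},\dots,2^q\}$;
   - the integrals of $q^{1/2}\hat c(\cdot)$ over $q$ equal subintervals of $(i-1,\tau_i]$.

4. For $t$ in block $j>n_1$ of day $i$, predict $c_t$ by
$$\tilde c_t=x_i^\top\mathbf A_i^{-1}\sum_{i'<i}x_{i'}\hat c_{i',j},\qquad \mathbf A_i=\mathbf I+\sum_{i'\le i}x_{i'}x_{i'}^\top .$$

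**Remark 2.1.** Like SIP, the procedure learns from earlier rows of the volatility matrix how to complete the current row. It replaces the leading singular vectors by averages over many time scales, in the spirit of Corsi (2009). Step 4 is the forecaster of Vovk (2001) and Azoury and Warmuth (2001). No rank, Hurst index or smoothing bandwidth is selected.

## 3 Asymptotic Properties

Write $\Delta_hM=M_\tau-M_{\tau-h}$, and similarly for other processes. The first condition describes the arrival of news. The second is used only to show that the lower bounds are attained.

**Assumption 3.1.** There are an $(\mathcal F_t)$-Brownian motion $W$ with $\langle W,B\rangle=0$ and positive constants $\kappa,\bar\kappa,\underline c$ such that, for $0<h\le h_0$,
$$E\big[\mathbf 1_{\{c_{\tau-h}\ge\underline c\}}\Delta_hM\,\Delta_hW\big]\ge\kappa h,\qquad E(\Delta_hM)^2\le\bar\kappa^2h .$$

**Assumption 3.2.** The function $v$ has period one, and is Lipschitz and bounded away from zero on $(0,1]$. The kernel $K$ is completely monotone, and $K(t)/t^{H-1/2}$ is bounded above and away from zero on $(0,1]$ for some $H\in(0,1/2]$. With $y_t=\int_0^tK(t-s)\,dZ_s$, one of the following holds.

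- **(L)** $c_t=v(t)(1+y_t)$, where $Z$ is a continuous martingale, $d\langle Z\rangle_t=z_t\,dt$, and $\sup_t\|z_t\|_p<\infty$ for every $p$.
- **(E)** $c_t=v(t)e^{y_t}$, where $Z$ is an $(\mathcal F_t)$-Brownian motion having constant correlation $\rho$ with $B$.

**Remark 3.1.** Assumption 3.1 says that forecast revisions are correlated with some shock other than the price shock. In (L), the choice $dZ=\nu\sqrt{1+y}\,(\rho\,dB+\sqrt{1-\rho^2}\,dW)$ gives the Heston model for an exponential kernel. For a Mittag-Leffler kernel it gives the rough Heston model (El Euch and Rosenbaum, 2019). Both kernels are integrable, and the moment condition follows by iterating the Burkholder–Davis–Gundy (BDG) inequality. Model (E) contains the log-normal Ornstein–Uhlenbeck model and the rough Bergomi model (Bayer et al., 2016). For $\Psi=c_T$, we have $dM_t=v(T)K(T-t)\,dZ_t$ in (L) and $dM_t=M_tK(T-t)\,dZ_t$ in (E). Hence all these examples satisfy Assumption 3.1, with small $h_0$ and $\underline c$, whenever $|\rho|<1$.

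Our main result is the following uncertainty principle.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that $c\ge\underline c$ on $[\tau-h_0,\tau]$. Then, for every $m$,*
$$F_m(\tau)\,\big\{S_m(\tau)+m^{-1/4}\big\}\ \ge\ \frac{\kappa^2}{C\bar\kappa}\,m^{-1/4},$$
*where $C$ depends only on $\eta,\bar\mu,\underline c$ and $h_0$.*

No smoothness, stationarity or Markov property is required. Prices carry unspanned news only through the part of volatility that the observer has not yet learned. If that part is small, news is learned slowly and the forecast lags behind.

The next result shows what the rate $m^{-1/4}$ requires. It uses neither assumption.

**Theorem 3.2.** *Let $W$ be an $(\mathcal F_t)$-Brownian motion with $\langle W,B\rangle=0$, and write $d\langle M,W\rangle_t=\gamma_t\,dt$. For almost every $\tau$ such that $P(\gamma_\tau\ne0,\ c_\tau>0)>0$, we have $m^{1/4}F_m(\tau)\to\infty$.*

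*In particular, suppose that $J=0$, $c>0$, and $M-M_0$ is a stochastic integral with respect to a standard Brownian motion $(B,W^1,\dots,W^d)$. If $F_m(\tau)=O(m^{-1/4})$ for almost every $\tau\in(t_1,t_2)$, then for some predictable $\vartheta$,*
$$M_{t_2}-M_{t_1}=\int_{t_1}^{t_2}\vartheta_t\,(dX_t-\mu_t\,dt).$$

Thus the rate $m^{-1/4}$ forces the risk in the forecast to be perfectly hedgeable with the asset. This does not contradict Choi and Kim (2025), whose ideal forecast is not revised during the day. It shows that their rate does not survive any fixed amount of unspanned Brownian news.

We now give the exact rates.

**Theorem 3.3.** *Fix $\tau$ and suppose that Assumption 3.1 holds.*

*(i) If $\|c_t-c_s\|_2\le C|t-s|^H$ on $[\tau-h_0,\tau]$ for some $H\in(0,1]$, then $F_m(\tau)\gtrsim m^{-1/(8H+4)}$.*

*(ii) If Assumption 3.2 holds and $\Psi=c_T$ for a fixed $T\in(\tau,D]$, then*
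$$F_m(\tau)\asymp m^{-1/(8H+4)},\qquad S_m(\tau)\asymp m^{-H/(4H+2)},\qquad F_m(\tau)S_m(\tau)\asymp m^{-1/4}.$$

Part (i) with $H=1/2$ covers Itô semimartingale volatility under the usual second-moment bounds, and gives the barrier $m^{-1/8}$. Part (ii) shows that the forecast rate approaches $m^{-1/4}$ as $H\downarrow0$, while the spot rate becomes arbitrarily slow.

The predictors behind part (ii) use the law of the model. In the linear case this knowledge is unnecessary. For the procedure of Section 2.2, define the out-of-sample error
$$\mathcal R_{m,D}=\frac1D\sum_{i=1}^D\int_{\tau_i}^{i}E\big(\tilde c_t-E[c_t\mid\mathcal F_{\tau_i}]\big)^2dt .$$

**Theorem 3.4.** *Fix $\omega$ and $\varepsilon>0$. The following bounds hold with $C$ independent of $m$ and $D$.*

*(i) Under Assumption 3.2(L), with $K$ integrable and $v_0\le\inf v$,*
$$\mathcal R_{m,D}^{1/2}\le C\big(m^{-1/(8H+4)}+D^{-1/2+\varepsilon}\big).$$

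*(ii) Suppose that $c_{i-1+s}=\mathbf u_i^\top\mathbf v(s)$ for $s\in(0,1]$. Let $\mathbf u_i\in\mathbb R^r$ be $\mathcal F_{i-1}$-measurable, with all moments bounded uniformly in $i$. Let the components of $\mathbf v$ be Lipschitz, and linearly independent on $(0,\omega]$. Then*
$$\mathcal R_{m,D}^{1/2}\le C\big(m^{-1/4}+D^{-1/2+\varepsilon}\big).$$

In each bound, the first term is the cost of not observing volatility. The second is the cost of learning the dynamics and the intraday pattern, and it is nearly parametric. The procedure need not know which of the two cases holds.

## 4 Conclusion

When unspanned news arrives continuously, measuring volatility and predicting it cannot both be done quickly. The product of the two errors is at least of order $m^{-1/4}$, and this order is attained in the standard diffusive and rough models. The advantage of prediction over measurement noted by Choi and Kim (2025) disappears for diffusive volatility and returns for rough volatility, with the optimal rate $m^{-1/(8H+4)}$.

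We have not determined the sharp constant in Theorem 3.1. Attaining the optimal rate in model (E) without knowing the model also remains open, and we have not studied the procedure on data.

## A Appendix

### A.1 Related Lemmas

Let $\mathcal H_t=\mathcal F_t\vee\sigma(e_s:s\le mt)$. Since the noise is independent of $\mathcal F_\infty$, every $(\mathcal F_t)$-martingale is an $(\mathcal H_t)$-martingale.

All lower bounds come from the first lemma. Fix $h\in(0,\tau)$ and put $t_0=\tau-h$. A *reference volatility* is a process $\bar\sigma$ on $[t_0,\tau]$ whose restriction to each $[s/m,(s+1)/m)$ is $\text{Borel}\otimes(\mathcal H_{t_0}\vee\mathcal Y_{s/m})$-measurable.

**Lemma A.1.** *Let $W$ be an $(\mathcal F_t)$-Brownian motion with $\langle W,B\rangle=0$, let $A\in\mathcal F_{t_0}$, and let $\bar\sigma$ be a reference volatility bounded below by a constant $a>0$. Put*
$$\mathcal I=\frac{\bar\mu^2h}{a^2}+\Big(\frac1{2a^2}+\frac3{4\eta^2}\Big)\sqrt m\int_{t_0}^\tau d(t)\,dt,\qquad d(t)=E\big[\mathbf 1_A(\sigma_t-\bar\sigma_t)^2\big].$$
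*If $E[\mathbf 1_A\Delta_hM\Delta_hW]\ge\kappa h$, $E(\Delta_hM)^2\le\bar\kappa^2h$ and $\mathcal I\le\kappa^2/(8\bar\kappa^2)$, then $F_m(\tau)\ge\kappa\sqrt h/2$.*

*Proof.* **Step 1: rewriting the data.** For $t$ and $s/m$ in $(t_0,\tau]$, define
$$\Gamma_t=\int_{t_0}^te^{-n(t-u)}\mathbf 1_A(\sigma_u-\bar\sigma_u)\,dB_u,\qquad \alpha_t=\frac{\mu_t+n\Gamma_t}{\bar\sigma_t},$$
$$B'_t=B_t-B_{t_0}+\int_{t_0}^t\alpha_u\,du,\qquad e'_s=e_s+\Gamma_{s/m}.$$
On $A$ we have $d\Gamma=-n\Gamma\,dt+(\sigma-\bar\sigma)\,dB$, so $d(X-\Gamma)=\bar\sigma\,dB'+dJ$. Hence, on $A$,
$$Y_s=X_{t_0}+\int_{t_0}^{s/m}\bar\sigma_u\,dB'_u+J_{s/m}-J_{t_0}+e'_s .$$
The integrand is determined by $\mathcal H_{t_0}$ and the observations before $Y_s$. The integral is a limit in probability of Riemann sums of local averages of the integrand. By induction on $s$, each $\mathbf 1_AY_s$ is almost surely a measurable function of
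$$V=(\mathcal H_{t_0},\ J-J_{t_0},\ B',\ e').$$
Let $\mathcal G=\mathcal H_{t_0}\vee\mathcal Y_\tau$. Every bounded $\mathcal G$-measurable $f$ that vanishes off $A$ therefore equals $f_0(V)$ almost surely, for a bounded measurable $f_0$.

**Step 2: change of measure.** Let $\Gamma^R$ be $\Gamma$ clipped to $[-R,R]$. Define $\alpha^R,B^R,e^R,V^R$ like $\alpha,B',e',V$, with $\Gamma^R$ in place of $\Gamma$. Then $\alpha^R$ is bounded, and $P(V^R=V)\to1$ as $R\to\infty$. Let $dQ=\Lambda\,dP$, where
$$\log\Lambda=-\int_{t_0}^\tau\alpha^R\,dB-\frac12\int_{t_0}^\tau(\alpha^R)^2dt-\sum_{t_0<s/m\le\tau}\Big\{\frac{\Gamma^R_{s/m}e_s}{\eta^2}+\frac{(\Gamma^R_{s/m})^2}{2\eta^2}\Big\}.$$
Successive conditioning shows that $Q$ is a probability equal to $P$ on $\mathcal H_{t_0}$.

Between observation times, Girsanov's theorem shows that $(B^R,W,J)$ has under $Q$ the deterministic characteristics that $(B,W,J)$ has under $P$. At time $s/m$, the shift $\Gamma^R_{s/m}$ is measurable with respect to $\mathcal F_{s/m}\vee\sigma(e_{s'}:s'<s)$. Given this $\sigma$-field, $e_s^R$ is $N(0,\eta^2)$ under $Q$. By induction, $\mathcal H_{t_0}$, $B^R$, $e^R$ and the increments of $W$ and of $J$ after $t_0$ are independent under $Q$.

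In particular, $\Delta_hW$ is $N(0,h)$ and independent of $V^R$ under $Q$, so
$$E\Big[\Lambda\exp\Big\{f_0(V^R)\Delta_hW-\frac h2f_0(V^R)^2\Big\}\Big]=1 .$$
Jensen's inequality gives
$$E\Big[f_0(V^R)\Delta_hW-\frac h2f_0(V^R)^2\Big]\le-E\log\Lambda\le\int_{t_0}^\tau\frac{\bar\mu^2+n^2E\Gamma_t^2}{a^2}\,dt+\sum_s\frac{E\Gamma_{s/m}^2}{2\eta^2}.$$
Since $E\Gamma_t^2=\int_{t_0}^te^{-2n(t-u)}d(u)\,du$, we have
$$n^2\int_{t_0}^\tau E\Gamma_t^2\,dt\le\frac n2\int_{t_0}^\tau d(u)\,du,\qquad \sum_sE\Gamma_{s/m}^2\le\Big(1+\frac m{2n}\Big)\int_{t_0}^\tau d(u)\,du .$$
As $1+m/(2n)\le3n/2$, it follows that $-E\log\Lambda\le\mathcal I$. Letting $R\to\infty$ yields $E[f\Delta_hW]-hEf^2/2\le\mathcal I$.

Put $\hat W=\mathbf 1_AE[\Delta_hW\mid\mathcal G]$ and let $f$ run through truncations of $\hat W/h$. We obtain
$$E\hat W^2\le2h\mathcal I .$$

**Step 3: the forecast error.** The variable $U=\mathbf 1_A\Delta_hW-\hat W$ is orthogonal to $L^2(\mathcal G)$, and $\|U\|_2\le\sqrt h$. Both $M_{t_0}$ and $E[M_\tau\mid\mathcal Y_\tau]$ belong to $L^2(\mathcal G)$. Therefore
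$$F_m(\tau)\sqrt h\ \ge\ E[U\Delta_hM]\ \ge\ \kappa h-\bar\kappa\sqrt h\,\sqrt{2h\mathcal I}\ \ge\ \kappa h/2 .\qquad\square$$

For the upper bounds, we first decompose the block estimator.

**Lemma A.2.** *Suppose that all moments of $c_t$ are bounded over the period considered. There is a probability density $\varphi_l$ on $I_l$, the same for all $l$ up to translation, such that*
$$\hat c_l=\int\varphi_l(t)c_t\,dt+\upsilon_l+\varsigma_l .$$
*Here the $\upsilon_l$ are $(\mathcal H_{l/n})$-martingale differences, $\|\upsilon_l\|_4\le C$ and $\|\varsigma_l\|_4\le Cn^{-1/2}$. Moreover, $\|E[\hat c_l^2\mid\mathcal H_{(l-1)/n}]\|_p\le C_p$ for every $p$.*

*Proof.* Let $\varphi_l=g_s^2/\phi$ on the $s$th sampling interval of $I_l$. Note that $\phi\asymp1/n$ and $\psi\le C$. If the jumps are removed from $X$, then $\bar Y_l$ becomes $\bar X_l+\bar e_l+\bar\mu_l$, where
$$\bar X_l=\int\varphi_l^{1/2}\sigma\,dB,\qquad \bar e_l\sim N(0,\psi\eta^2),\qquad|\bar\mu_l|\le\bar\mu n^{-1/2}.$$
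Because $g_1=0$, the variable $\bar e_l$ involves only noise from $I_l$.

Let $c_l^0$ be $\check c_l$ computed without the jumps. For every $p$, it equals $(\bar X_l+\bar e_l)^2$, minus an unbiased estimator of $\psi\eta^2$ built from the noise in $I_l$, plus $O_{L^p}(n^{-1/2})$. The BDG inequality and the Itô isometry give $\|c_l^0\|_p\le C_p$ and
$$E\Big[c_l^0-\int\varphi_lc\,dt\ \Big|\ \mathcal H_{(l-1)/n}\Big]=O_{L^p}(n^{-1/2}).$$
Clipping changes $c_l^0$ by at most $n^{-1/2}|c_l^0|^3$. Jumps change the clipped value by at most $2n^{1/4}$, on an event of conditional probability at most $C/n$. All claims follow by taking $\varsigma_l=E[\hat c_l-\int\varphi_lc\,dt\mid\mathcal H_{(l-1)/n}]$. $\square$

The remaining lemmas use Assumption 3.2. Put
$$\delta=n^{-1/(2H+1)}=m^{-1/(4H+2)},\qquad\text{so that}\quad n^{-1/2}=\delta^{H+1/2}.$$
Extend $K$, $y$ and $dZ$ by zero to negative times. Constants may depend on the time horizon, except in model (L) with integrable $K$, where they do not.

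Partition time into consecutive intervals $G_b$ of length $\ell\le1$, and let $y_t^{(b)}=\int_{G_b}K(t-s)\,dZ_s$. Since $K$ is nonincreasing, the BDG inequality gives, for $t,t'$ in the closure of $G_b$,
$$\|y_t^{(b-k)}-y_{t'}^{(b-k)}\|_p\le C_p\epsilon_k(\ell),\qquad\sum_{k\ge0}\epsilon_k(\ell)\le C\ell^H. \tag{A.1}$$
Here $\epsilon_0=\epsilon_1=\ell^H$, and $\epsilon_k=\ell^{1/2}\{K((k-1)\ell)-K((k+1)\ell)\}$ for $k\ge2$, so the sum telescopes. The BDG inequality and (A.1) also give
$$\|y_t\|_p\le C_p,\qquad\|y_t-y_s\|_p\le C_p|t-s|^H. \tag{A.2}$$
In model (E), $y$ is Gaussian. Hence, in both models, (A.2) holds for $c$ within each day.

The next lemma represents the ideal forecast as a mixture of moving averages that puts little weight on the fast ones. The resolvent identity in its proof is used in the same way by Abi Jaber et al. (2019).

**Lemma A.3.** *For each $u\in(0,1]$ there is a probability measure $\pi_u$ on $[0,\infty]$, not depending on $\tau$, with the following property. Suppose that*
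$$\|\hat y^{\,\theta}-(w_\theta*y)(\tau)\|_4\le C\big(\sqrt{\theta/n}+\sqrt\delta\big),\qquad0\le\theta\le1/\delta. \tag{A.3}$$
*Then $\|\hat y^{\,1/\delta}-y_\tau\|_4\le C\delta^H$, and for every $\ell\in[\delta,1]$,*
$$\Big\|\int\hat y^{\,\theta\wedge(1/\ell)}\,\pi_u(d\theta)-E[y_{\tau+u}\mid\mathcal F_\tau]\Big\|_4\le Cu^{H-1/2}\sqrt\ell .$$

*Proof.* A nonzero, locally integrable, completely monotone kernel has a resolvent of the first kind. This is a measure $L$ with $K*L=1$, which is the sum of a nonnegative mass at zero and a completely monotone density $\lambda$ (Gripenberg et al., 1990, Theorem 5.5.4). With $K_u=K(u+\cdot)$,
$$(K_u*L)(s)=1-\int_0^uK(u-x)\lambda(s+x)\,dx .$$
The last integral is completely monotone in $s$ and at most one. By Bernstein's theorem it equals $\int e^{-\theta s}\pi_u(d\theta)$ for a probability $\pi_u$, with any missing mass placed at $\infty$.

Thus $K_u*L=\int(1*w_\theta)\,\pi_u(d\theta)$. Convolving with $K$ and differentiating gives $K_u=\int(K*w_\theta)\,\pi_u(d\theta)$ almost everywhere. By the stochastic Fubini theorem,
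$$E[y_{\tau+u}\mid\mathcal F_\tau]=\int_0^\tau K_u(\tau-s)\,dZ_s=\int(w_\theta*y)(\tau)\,\pi_u(d\theta).$$
For $x\ge1$, monotonicity of $K$ and $K*L=1$ imply
$$(1-e^{-1})\,\pi_u([x,\infty])\le(K_u*L)(1/x)\le K(u)L([0,1/x])\le\frac{K(u)}{K(1/x)}\le C(ux)^{H-1/2}.$$

By (A.2), $\|(w_\theta*y)(\tau)-y_\tau\|_4\le C\theta^{-H}$. Together with (A.3), this proves the first claim. It also shows that capping $\theta$ at $1/\ell$ costs at most $C\ell^H\pi_u([1/\ell,\infty])\le Cu^{H-1/2}\sqrt\ell$. Finally,
$$\int\sqrt{\theta\wedge\ell^{-1}}\,\pi_u(d\theta)\le1+Cu^{H-1/2}\int_1^{1/\ell}x^{H-1}dx\le Cu^{H-1/2}\ell^{-H}.$$
Since $n^{-1/2}\le\ell^{H+1/2}$, integrating (A.3) completes the proof. $\square$

It remains to verify (A.3). We repeatedly use Burkholder's inequality for martingale differences, $\|\sum\xi_l\|_4\le C(\sum\|\xi_l\|_4^2)^{1/2}$.

**Lemma A.4.** *In model (L), let $y^\circ(t)=\hat c_l/v(l/n)-1$ on $I_l$. If $n\tau$ is an integer, then $\hat y^{\,\theta}=(w_\theta*y^\circ)(\tau)$ satisfies (A.3).*

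*Proof.* Put $\beta_l=\int_{I_l}w_\theta(\tau-t)\,dt$ for $l\le n\tau$. Then $\sum\beta_l\le1$ and $\sum\beta_l^2\le\theta/n$. By Lemma A.2 and the Lipschitz property of $v$, the error equals
$$\sum_l\beta_l\frac{\upsilon_l}{v(l/n)}+\sum_l\beta_l\chi_l+O_{L^4}(n^{-1/2}),$$
where $\chi_l$ is the difference of two weighted averages of $y$ over $I_l$. The first sum is $O_{L^4}(\sqrt{\theta/n})$.

Use the partition $(I_l)$ to write $\chi_l=\sum_k\chi_{l,k}$, where $\chi_{l,k}$ comes from $y^{(l-k)}$. For each $k$, the $\chi_{l,k}$ are martingale differences in $l$, with $L^4$ norm at most $C\epsilon_k(1/n)$. By (A.1), the second sum is $O_{L^4}(n^{-H}\sqrt{\theta/n})$. $\square$

In model (E), taking logarithms of local estimates creates a bias of order $\delta^{2H}$, which is too large when $H<1/4$. We remove the part due to microstructure noise by adding imaginary noise, an idea of Stefanski (1989). The remaining bias is essentially deterministic, and we control it by the resampling argument of Wu (2005).

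**Lemma A.5.** *In model (E), let $\tau$ range over a compact subset of $(0,\infty)$, with $n\tau$ an integer. Then (A.3) holds for estimators that depend only on $\mathcal Y_\tau$ and on independent auxiliary randomness.*

*Proof.* Take $m$ large, and let $N=\lceil n\delta\rceil$ and $\ell=N/n$. Then $\ell\asymp\delta$ and $N^{-1/2}\asymp\delta^H$. Working backward from $\tau$, collect the blocks into groups of $N$, and label them $G_1,G_2,\dots$ in time order. The leftover interval $G_0$ next to time zero has $w_\theta$-weight at most $\theta\ell e^{-\theta(\tau-\ell)}\le C\delta$ and can be omitted from the average.

For $b\ge1$, let $t_b$ be the left endpoint of $G_b$, let $\beta_b=\int_{G_b}w_\theta(\tau-t)\,dt$, and let $\bar y_b$ be the corresponding weighted average of $y$ over $G_b$. Then $\sum\beta_b\le1$ and $N^{-1}\sum\beta_b^2\le\theta/n$.

Call an array $(\chi_b)$ *negligible* if $\|\sum\beta_b\chi_b\|_4\le C(\sqrt{\theta/n}+\sqrt\delta)$. This holds if $\chi_b=O_{L^4}(\sqrt\delta)$, or if the $\chi_b$ are martingale differences of size $O_{L^4}(N^{-1/2})$. Call an event *rare* if its probability is $O(N^{-p})$ for every $p$. All variables below have moments bounded by powers of $N$, so rare events contribute negligibly.

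Let $\xi_l$ be auxiliary i.i.d. $N(0,\psi\eta^2)$ variables, let $\mathrm i=\sqrt{-1}$, and put $\zeta_l=\bar e_l+\mathrm i\xi_l$. With sums over the blocks of $G_b$, define
$$T_b=\frac1N\sum_l\frac{(\bar Y_l\mathbf 1_{\{|\bar Y_l|\le N^{1/4}\}}+\mathrm i\xi_l)^2}{v(l/n)},\qquad T_b^1=\frac1N\sum_l\frac{(\bar X_l+\zeta_l)^2}{v(l/n)},\qquad T_b^0=\frac1N\sum_l\frac{\bar X_l^2}{v(l/n)}.$$
The BDG inequality and (A.2) give, for every $p$,
$$\|T_b^0e^{-y_{t_b}}-1\|_p+\|T_b^1-T_b^0\|_p\le C_pN^{-1/2}. \tag{A.4}$$
Let $f(z)=\log(|z|\vee N^{-1/8})$, which is $N^{1/8}$-Lipschitz on $\mathbb C$.

**Step 1: jumps and drift.** Outside a rare event, $|\bar X_l+\bar e_l+\bar\mu_l|$ and $|\xi_l|$ are at most $N^{1/4}$ throughout $G_b$. In that case,
$$|f(T_b)-f(T_b^1)|\le CN^{-3/8}\nu_b+CN^{3/8}n^{-1/2},$$
where $\nu_b$ counts the jumps in $G_b$. The last term is at most $C\sqrt\delta$. The $\nu_b$ are independent, with mean $O(\delta)$ and $L^4$ norm at most $C\delta^{1/4}\le CN^{-1/4}$. Hence $f(T_b)-f(T_b^1)$ is negligible.

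**Step 2: microstructure noise.** Given $\mathcal F_\infty$, the $\zeta_l$ are independent and rotation invariant in $\mathbb C$. The difference $U_b=T_b^1-T_b^0$ is a polynomial in them with no constant term. Therefore $E[U_b^k\mid\mathcal F_\infty]=0$ for every $k\ge1$.

Let $\Omega_b=\{T_b^0\ge e^{y_{t_b}}/2\}\in\mathcal F_\infty$. By (A.4), outside a rare event, $\Omega_b$ occurs, $T_b^0\ge2N^{-1/8}$ and $|U_b|\le T_b^0/2$. Expanding the logarithm to order $k_0=\lceil1/(2H)\rceil$ gives
$$f(T_b^1)-f(T_b^0)=\mathbf 1_{\Omega_b}\operatorname{Re}\sum_{k=1}^{k_0}\frac{(-1)^{k-1}}k\Big(\frac{U_b}{T_b^0}\Big)^k+O_{L^4}\big(N^{-(k_0+1)/2}\big).$$
Given $\mathcal F_\infty$, the leading terms are centered and independent across $b$. Their size is $O_{L^4}(N^{-1/2})$, and the remainder is $O_{L^4}(\sqrt\delta)$. So this difference is negligible.

**Step 3: the remaining bias.** Outside a rare event, $f(T_b^0)=\bar y_b+\Phi_b$, where
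$$\Phi_b=\log\big(T_b^0e^{-y_{t_b}}\vee\tfrac12\big)-(\bar y_b-y_{t_b})=O_{L^4}(\ell^H).$$
The variable $\Phi_b$ involves $y$ only through the increments $y_t-y_{t_b}$ for $t\in G_b$, because
$$\bar X_le^{-y_{t_b}/2}=\int(\varphi_lv)^{1/2}e^{(y_t-y_{t_b})/2}\,dB_t .$$
For $k\ge2$, replace the increments of $(B,Z)$ on $G_{b-k}$ by an independent copy. By (A.1), each $y_t-y_{t_b}$ changes by $O_{L^p}(\epsilon_k(\ell))$ for every $p$. The BDG and Hölder inequalities then show that $\Phi_b$ changes by $O_{L^4}(\epsilon_k(\ell))$.

Let $\mathcal B_j$ be generated by the increments of $(B,Z)$ on $G_0,\dots,G_j$, with $\mathcal B_{-1}$ trivial. Put $\Pi_j=E[\,\cdot\mid\mathcal B_j]-E[\,\cdot\mid\mathcal B_{j-1}]$. Conditioning the change in $\Phi_b$ on $\mathcal B_{b-k}$ gives
$$\|\Pi_{b-k}\Phi_b\|_4\le C\epsilon_k(\ell).$$
For $k=0,1$, the same bound follows from $\|\Phi_b\|_4\le C\ell^H$. For each $k$, these variables are martingale differences in $b$. Summing over $k$ and using (A.1), we find that $\Phi_b-E\Phi_b$ is negligible.

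The three steps show that $\hat y^{\,\theta}=\sum_b\beta_b\{f(T_b)-E\Phi_b\}$ satisfies (A.3). $\square$

### A.2 Proof of Theorem 3.1

Apply Lemma A.1 with $A=\Omega$, $a^2=\underline c$, and a jointly measurable version of $\bar\sigma_t=E[c_t\mid\mathcal Y_t]^{1/2}$. Then $d(t)\le S_m(\tau)^2/(4\underline c)$. Hence
$$\mathcal I\le C_1h\{1+\sqrt m\,S_m(\tau)^2\},$$
where $C_1\ge1/h_0$ depends only on $\eta,\bar\mu,\underline c$ and $h_0$. Choose
$$h=\frac{\kappa^2}{8\bar\kappa^2C_1\{1+\sqrt m\,S_m(\tau)^2\}} .$$
The Cauchy–Schwarz inequality gives $\kappa\le\bar\kappa$, so $h\le h_0$. The lemma yields
$$F_m(\tau)\ge\frac{\kappa^2}{\bar\kappa\sqrt{32C_1}\,\{1+m^{1/4}S_m(\tau)\}}.\qquad\square$$

### A.3 Proof of Theorem 3.2

Replace $W$ by $\int\operatorname{sgn}(\gamma)\,dW$, with $\operatorname{sgn}0=1$, so that $\gamma\ge0$. The maps $t\mapsto\sigma_t$ and $t\mapsto\gamma_t$ are locally square integrable with values in $L^2(P)$. By Lebesgue's differentiation theorems, at almost every $\tau$ the function $EM_t^2$ is differentiable and
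$$\frac1h\int_{\tau-h}^\tau\big(\|\sigma_t-\sigma_\tau\|_2^2+\|\gamma_t-\gamma_\tau\|_2^2\big)\,dt\to0\qquad(h\downarrow0). \tag{A.5}$$
Fix such a $\tau$ with $P(\gamma_\tau>0,\sigma_\tau>0)>0$. Then $E(\Delta_hM)^2\le\bar\kappa^2h$ for some $\bar\kappa$ and all small $h$. Choose $a>0$ such that $P(\sigma_\tau=a)=0$ and $2\kappa:=E[\gamma_\tau\mathbf 1_{\{\sigma_\tau>a\}}]>0$.

Put $s_h=E[\sigma_\tau\mid\mathcal F_{\tau-h}]$. It is at least as close to $\sigma_\tau$ in $L^2$ as $h^{-1}\int_{\tau-2h}^{\tau-h}\sigma_t\,dt$, so $s_h\to\sigma_\tau$ in $L^2$. With $A=\{s_h\ge a\}$, we get
$$E[\mathbf 1_A\Delta_hM\Delta_hW]=\int_{\tau-h}^\tau E[\mathbf 1_A\gamma_t]\,dt=(2\kappa+o(1))h .$$
Take $\bar\sigma=s_h\vee a$ and $h=x/\sqrt m$ for a fixed $x>0$. By (A.5), $\mathcal I\to0$. Lemma A.1 gives $\liminf_mm^{1/4}F_m(\tau)\ge\kappa\sqrt x/2$, and $x$ is arbitrary.

For the second claim, apply the first to each $W^k$. The corresponding integrands vanish almost everywhere on $(t_1,t_2)$. Only the integral against $dB=\sigma^{-1}(dX-\mu\,dt)$ remains. $\square$

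### A.4 Proof of Theorem 3.3

**Part (i).** Let $\delta=m^{-1/(4H+2)}$. Take $A=\{c_{\tau-h}\ge\underline c\}$ and $\bar\sigma^2=c_{\tau-h}\vee\underline c$. Then $d(t)\le Ch^{2H}$, so $\mathcal I\le C(h+nh^{2H+1})$. For $h=x\delta$ with a small fixed $x$, Lemma A.1 applies for all large $m$. It gives $F_m(\tau)\gtrsim\sqrt\delta=m^{-1/(8H+4)}$.

**Part (ii), upper bounds.** Let $\tau'=\lfloor n\tau\rfloor/n$ and $u=T-\tau'$. By Assumption 3.1, $\|M_\tau-M_{\tau'}\|_2\le\bar\kappa n^{-1/2}$, so it suffices to estimate $M_{\tau'}$. Put $\Theta=E[y_T\mid\mathcal F_{\tau'}]$ and $\Theta^*=E[\Theta\mid\mathcal Y_{\tau'}]$. Lemmas A.3–A.5 with $\ell=\delta$ give an estimator $\hat\Theta$ with $\|\hat\Theta-\Theta\|_4\le C\sqrt\delta$. The auxiliary randomness is independent of everything else, so conditional Jensen's inequality gives
$$\|\Theta^*-\Theta\|_4\le2\|\hat\Theta-\Theta\|_4\le C\sqrt\delta .$$

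In model (L), $M_{\tau'}=v(T)(1+\Theta)$. In model (E), $M_{\tau'}=v(T)\exp(\Theta+\frac12\int_0^uK^2)$, and
$$\|e^\Theta-e^{\Theta^*}\|_2\le\|\Theta-\Theta^*\|_4\big(\|e^\Theta\|_4+\|e^{\Theta^*}\|_4\big)\le2\|e^\Theta\|_4\,\|\Theta-\Theta^*\|_4 .$$
In both cases $F_m(\tau)\le C\sqrt\delta$. Part (i), which applies by (A.2), gives the matching lower bound.

For $t\in[\tau-h_0,\tau]$, the first claim of Lemma A.3 at time $\lfloor nt\rfloor/n$, together with (A.2), gives an estimator of $y_t$ with error $O_{L^4}(\delta^H)$. The same argument then shows that $S_m(\tau)\le C\delta^H$.

**Part (ii), lower bound for $S_m$.** Take $A=\{c_{\tau-h}\ge\underline c\}$ and $\bar\sigma_t^2=E[c_t\mid\mathcal Y_t]\vee(\underline c/2)$. On $A$,
$$|c_t-\bar\sigma_t^2|\le|c_t-E[c_t\mid\mathcal Y_t]|+(\underline c/2-c_t)_+,\qquad(\underline c/2-c_t)_+\le\frac2{\underline c}(c_t-c_{\tau-h})^2 .$$
Hence $\mathcal I\le C\{h+nhS_m(\tau)^2+nh^{4H+1}\}$. Suppose that $S_m(\tau)/\delta^H\to0$ along a subsequence. For $h=x\delta$ with any fixed $x$, we then have $\mathcal I\to0$. Lemma A.1 gives $F_m(\tau)\ge\kappa\sqrt{x\delta}/2$ eventually, which contradicts the upper bound when $x$ is large. Thus $S_m(\tau)\asymp\delta^H$. $\square$

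### A.5 Proof of Theorem 3.4

**Step 1: an oracle inequality.** For any vectors $x_i$ and responses $b_i$, the predictions $\tilde b_i=x_i^\top\mathbf A_i^{-1}\sum_{i'<i}x_{i'}b_{i'}$ satisfy, for every vector $\beta$,
$$\sum_{i\le D}(\tilde b_i-b_i)^2\le\sum_{i\le D}(\beta^\top x_i-b_i)^2+|\beta|^2+\sum_{i\le D}b_i^2\,x_i^\top\mathbf A_i^{-1}x_i .$$
Moreover, $\sum_{i\le D}x_i^\top\mathbf A_i^{-1}x_i\le\log\det\mathbf A_D$ (Vovk, 2001; Azoury and Warmuth, 2001).

Fix a horizon $u\in(0,1-\omega]$, and let $j$ be the block containing $\omega+u$. Take $b_i=\hat c_{i,j}$ and $b_i^*=E[b_i\mid\mathcal H_{\tau_i}]$, so that $\tilde b_i=\tilde c_{\tau_i+u}$. Since $x_i$, $\mathbf A_i$ and $\tilde b_i$ are $\mathcal H_{\tau_i}$-measurable, every deterministic $\beta$ satisfies
$$\sum_iE(\tilde b_i-b_i^*)^2\le\sum_iE(\beta^\top x_i-b_i^*)^2+|\beta|^2+E\Big[\max_iE[b_i^2\mid\mathcal H_{\tau_i}]\,\log\det\mathbf A_D\Big]. \tag{A.6}$$
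By Lemma A.2, the maximum has $L^2$ norm at most $C_pD^{1/p}$ for every $p\ge2$. The entries of $x_i$ are bounded in $L^2$, and $\log\det\mathbf A_D\le Cq^2\log(1+\sum_i|x_i|^2)$. Hence $\|\log\det\mathbf A_D\|_2\le C\log^3D$, and the last term of (A.6) is at most $CD^{2\varepsilon}$.

**Step 2: the response in case (i).** We claim that
$$\big\|b_i^*-E[c_{\tau_i+u}\mid\mathcal F_{\tau_i}]\big\|_2^2\le Cu^{2H-1}/n. \tag{A.7}$$
By Lemma A.2 and the Lipschitz property of $v$, it suffices to bound the second moment of $E[y_s-y_{\tau_i+u}\mid\mathcal F_{\tau_i}]$ for $s$ in the same block. If $u\le2/n$, then (A.2) gives $Cn^{-2H}\le Cu^{2H-1}/n$. Otherwise, the second moment is at most
$$C\int_{u/2}^\infty\{K(x)-K(x+1/n)\}^2dx\le CK(u/2)^2/n .$$
This proves (A.7).

**Step 3: the intraday pattern.** Split the stochastic integral defining $y$ according to the integer part $k$ of the lag. For each $k$, the pieces are martingale differences across days. Since $K$ is monotone and integrable, $\sum_k(\int_k^{k+1}K^2)^{1/2}<\infty$. Hence $\|\sum_{i'\le i}y_{i'-1+s}\|_4\le C\sqrt i$, uniformly in $s\in(0,1]$.

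Lemma A.2 now gives $\|\hat v_{i,j}-v(j/n)\|_4\le C(i^{-1/2}+n^{-1/2})$. By Hölder's inequality, the same bound holds for $\|\hat y(t)-y^\circ(t)\|_2$ on day $i$. For any probability or sub-probability density $w$, Jensen's inequality yields
$$\sum_{i\le D}E\big\{(w*(\hat y-y^\circ))(\tau_i)\big\}^2\le C(\log D+D/n). \tag{A.8}$$

**Step 4: the comparison vector in case (i).** Let $\ell=\delta\vee D^{-1}$ and $w=\int w_{\theta\wedge(1/\ell)}\,\pi_u(d\theta)$. By Lemmas A.3 and A.4,
$$\big\|v(\omega+u)\{1+(w*y^\circ)(\tau_i)\}-E[c_{\tau_i+u}\mid\mathcal F_{\tau_i}]\big\|_2^2\le Cu^{2H-1}\ell. \tag{A.9}$$

For $\theta\in[2^{-q},D]$, let $\theta'\in[\theta,2\theta)$ be a power of two, and put $p=\theta/\theta'\in(1/2,1]$. Comparing Laplace transforms shows that
$$w_\theta=\sum_{k\ge1}p(1-p)^{k-1}w_{\theta'}^{*k}.$$
The terms with $k>q$ have total mass at most $2^{-q}$. For $\theta<2^{-q}$, the mass of $w_\theta$ on $[0,D]$ is at most $1/D$. Discard these parts and use $\|\hat y(t)\|_2\le C$. This gives a deterministic $\beta$ with $|\beta|\le2\sup v$ such that
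$$\beta^\top x_i=v(\omega+u)\{1+(w*\hat y)(\tau_i)\}+O_{L^2}(1/D).$$
Combining this with (A.6)–(A.9), we obtain
$$\frac1D\sum_iE\big(\tilde c_{\tau_i+u}-E[c_{\tau_i+u}\mid\mathcal F_{\tau_i}]\big)^2\le Cu^{2H-1}(\delta+D^{-1})+CD^{2\varepsilon-1}.$$
Integrating over $u$ proves (i).

**Step 5: case (ii).** Here $c_{\tau_i+u}$ is $\mathcal F_{\tau_i}$-measurable, and Lemma A.2 gives $b_i^*=c_{\tau_i+u}+O_{L^2}(n^{-1/2})$. Let $\mathbf V$ be the $q\times r$ matrix whose rows are the integrals of $q^{1/2}\mathbf v^\top$ over the $q$ subintervals of $(0,\omega]$. As $q\to\infty$, the matrix $\mathbf V^\top\mathbf V$ converges to $\omega\int_0^\omega\mathbf v\mathbf v^\top$, which is nonsingular.

For large $D$, give the last $q$ entries of $x_i$ the coefficients $\mathbf V(\mathbf V^\top\mathbf V)^{-1}\mathbf v(\omega+u)$, and give the other entries zero. These coefficients are $O(q^{-1/2})$, so $|\beta|\le C$. Moreover,
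$$\beta^\top x_i=\int_0^\omega f(s)\,\hat c(i-1+s)\,ds$$
for a uniformly bounded deterministic function $f$ with $\int_0^\omega f\mathbf v=\mathbf v(\omega+u)$. Lemma A.2 gives $\beta^\top x_i=c_{\tau_i+u}+O_{L^2}(n^{-1/2})$. Then (A.6) yields $\mathcal R_{m,D}\le C(n^{-1}+D^{2\varepsilon-1})$. For bounded $D$, the same bound follows by taking $\beta=0$. $\square$
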